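# A SHORT PROOF OF ZHENG'S THEOREMS ON $*$-CONTINUOUS CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng proved that a closed convex set $A$ in a Banach space $X$ is $*$-continuous exactly when minimization over $A$ is weakly well-posed for every continuous convex $f:X\to\mathbb R$ with $\inf_X f<\inf_A f$. Zheng also proved that such a set has the attainable separation property, and the attainable strict separation property if its interior is nonempty. We derive these results directly from the classical separation theorem. Neither a variational principle nor subdifferential calculus is used, and the proofs hold in every real normed space.

**Keywords.** $*$-continuous convex set; Attainable separation; Weak well-posedness.

## 1. INTRODUCTION

Continuous convex sets go back to Gale and Klee [1], who related the continuity of the support functional of a closed convex set in $\mathbb R^n$ to strict separation. Ernst, Théra and Zălinescu [2] developed this connection in reflexive Banach spaces and applied it to convex minimization. Zheng later studied separation by functionals that attain their bounds [3], and the convergence of minimizing sequences [4]. To dispense with reflexivity, Zheng [5] introduced $*$-continuity and obtained the following result (see [5, Theorems 3.3 and 3.4], and Section 2 for the terminology).

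**Theorem 1.1.** *Let $A$ be a nonempty closed convex set in a Banach space $X$.*

*(a) If $A$ is $*$-continuous, then it has the attainable separation property. If also $\operatorname{int}(A)\ne\emptyset$, then it has the attainable strict separation property.*

*(b) $A$ is $*$-continuous if and only if, for every continuous convex $f:X\to\mathbb R$ with $\inf_X f<\inf_A f$, each minimizing sequence of $f$ on $A$ has a weakly convergent subsequence.*

The proof of (a) in [5] has two stages. First, a supporting functional is used to show that the difference of the two sets to be separated is closed. Then a second functional, which separates them, is constructed using Ekeland's variational principle, the subdifferential sum rule and the subdifferential of the norm. We remove the second stage: if the supporting functional is taken at a suitable boundary point, it already gives the required separation.

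The proof of (b) in [5] quotes its essential step, the passage from a convex objective to a linear one, from [4, Proposition 4.3]. A version of that step for sets with interior points is carried out in the proof of [5, Theorem 3.5]. It verifies that a closed sublevel set misses $\operatorname{int}(A)$, separates the two sets, constructs an auxiliary sequence by the intermediate value theorem, and compares lower limits. We obtain both versions at once from one inequality: after normalizing $f$, a separating functional $u^*$ satisfies $\gamma\le\langle u^*,a\rangle\le\gamma f(a)$ for $a\in A\cap\operatorname{dom}(f)$.

Several ingredients are borrowed. The weak limit step in Theorem 3.1 below comes from the proof of [5, Theorem 3.1]. Choosing a boundary point on a segment from an exterior point to an interior point is the classical way to show that a convex body is the intersection of its supporting half-spaces. Separating $A$ from a sublevel set is standard and is done in [5]. The scaling in Proposition 3.1 is the usual comparison of a convex function with the Minkowski functional of a sublevel set. For continuous $f$, a similar inequality also follows from Fenchel duality. What this note contributes is the shorter route through these ideas.

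## 2. PRELIMINARIES

From now on, $X$ is a real normed space with dual $X^*$, and the sets $A,B\subset X$ are nonempty. We use two textbook forms of the Hahn–Banach theorem. One is that closed convex sets are weakly closed [6, Theorem 3.12]. The other is the following.

**Lemma 2.1.** *Let $U,V\subset X$ be nonempty convex sets with $\operatorname{int}(U)\neq\emptyset$ and $V\cap\operatorname{int}(U)=\emptyset$. Then there are $u^*\in X^*\setminus\{0\}$ and $\gamma\in\mathbb R$ such that $u^*\le\gamma$ on $U$, $u^*<\gamma$ on $\operatorname{int}(U)$, and $u^*\ge\gamma$ on $V$.*

This is [6, Theorem 3.4(a)] applied to $\operatorname{int}(U)$, which is convex and dense in $U$.

For $f:X\to\mathbb R\cup\{+\infty\}$, write $\mathscr P_A(f)$ for the problem of minimizing $f$ over $A$. A sequence $\{a_n\}\subset A$ is *minimizing* if $f(a_n)\to\inf_A f$. The problem is *weakly well-posed* ("$\mathscr{WG}$-well-posed solvable" in [5]) if every minimizing sequence has a weakly convergent subsequence. When $A$ is closed and convex and $f$ is lower semicontinuous and convex, the limit is a minimizer, because the sets $\{a\in A:f(a)\le r\}$ are weakly closed. Put

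$$\mathfrak L(X|A):=\{u^*\in X^*\setminus\{0\}:\ \inf_A u^*>-\infty\},$$

$$\mathfrak C(X|A):=\{f:X\to\mathbb R\ \text{ continuous and convex}:\ \inf_X f<\inf_A f\}.$$

**Definition 2.1** ([5]). Let $A$ be closed and convex.

(i) $A$ is *$*$-continuous* if, whenever $x^*\in X^*\setminus\{0\}$ is bounded above on $A$, every sequence $\{a_n\}\subset A$ with $\langle x^*,a_n\rangle\to\sup_A x^*$ has a weakly convergent subsequence. Writing $u^*=-x^*$, this says that $\mathscr P_A(u^*)$ is weakly well-posed for all $u^*\in\mathfrak L(X|A)$.

(ii) $A$ has the *attainable separation property* if each closed convex $B$ with $\operatorname{int}(B)\ne\emptyset$ and $A\cap\operatorname{int}(B)=\emptyset$ admits $u^*\in X^*\setminus\{0\}$ with $\max_B u^*\le\min_A u^*$, both extrema being attained.

(iii) $A$ has the *attainable strict separation property* if each closed convex $B$ disjoint from $A$ admits $u^*\in X^*$ with $\max_B u^*<\min_A u^*$, both extrema being attained.

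**Remark 2.1.** The symbols $\mathfrak L(X|A)$ and $\mathfrak C(X|A)$ appear in [5] without definition. The meanings above are those indicated by the proof of Theorem 3.4 and the statement of Theorem 3.5 there. The abstract of [5] speaks more loosely of functions bounded below on $A$, but that condition alone is not enough. For instance, $A=[0,+\infty)$ is $*$-continuous in $\mathbb R$, while $e^{-x}$ has no minimizer on $A$.

## 3. MAIN RESULTS

We begin with separation. The next statement is [5, Theorem 3.2], without completeness of $X$.

**Theorem 3.1.** *Let $A$ and $B$ be disjoint closed convex sets in $X$ such that $A$ is $*$-continuous and $\operatorname{int}(B-A)\ne\emptyset$. Then there are $u^*\in X^*$, $a_0\in A$ and $b_0\in B$ with*

$$\sup_B u^*=\langle u^*,b_0\rangle<\langle u^*,a_0\rangle=\inf_A u^*.$$

*Proof.* Fix $c\in\operatorname{int}(B-A)$. Since $0\notin B-A$, the segment $[0,c]$ contains a boundary point $tc$ of $B-A$, where $0\le t<1$. Lemma 2.1, with $U=B-A$ and $V=\{tc\}$, gives $u^*\neq0$ such that

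$$\langle u^*,b-a\rangle\le\langle u^*,tc\rangle\quad\forall (a,b)\in A\times B \tag{3.1}$$

and $\langle u^*,c\rangle<\langle u^*,tc\rangle$. The latter inequality means that $\langle u^*,c\rangle<0$.

Choose $a_n\in A$ and $b_n\in B$ with $b_n-a_n\to tc$. Taking $b=b_n$ in (3.1) shows that $u^*$ is bounded below on $A$ and that

$$0\le\langle u^*,a_n\rangle-\inf_A u^*\le\langle u^*,tc-(b_n-a_n)\rangle\to0.$$

By $*$-continuity, a subsequence of $\{a_n\}$ converges weakly to some $a_0\in A$. The corresponding subsequence of $\{b_n\}$ converges weakly to $b_0:=a_0+tc$, so $b_0\in B$.

As $A\cap B=\emptyset$, we must have $t>0$, and so $\langle u^*,b_0-a_0\rangle=t\langle u^*,c\rangle<0$. Finally, since $tc=b_0-a_0$, taking $b=b_0$ in (3.1) gives $\langle u^*,a_0\rangle=\inf_A u^*$, and taking $a=a_0$ gives $\langle u^*,b_0\rangle=\sup_B u^*$. □

Part (a) of Theorem 1.1 follows.

**Theorem 3.2.** *Every $*$-continuous closed convex set $A$ in $X$ has the attainable separation property. If $\operatorname{int}(A)\ne\emptyset$, it also has the attainable strict separation property.*

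*Proof.* If $A$ or $B$ has an interior point, so does $B-A$. Thus Theorem 3.1 covers every case in which $A\cap B=\emptyset$. In the remaining case, $\operatorname{int}(B)$ is nonempty and misses $A$, and there is a point $w\in A\cap B$. The functional given by Lemma 2.1 for $U=B$ and $V=A$ then attains at $w$ both its maximum on $B$ and its minimum on $A$. □

We turn to optimization. The reduction to a linear objective does not involve $*$-continuity.

**Proposition 3.1.** *Let $A\subset X$ and $f:X\to\mathbb R\cup\{+\infty\}$ be convex, with $\inf_X f<\inf_A f<+\infty$. Suppose that $f$ is real-valued and continuous, or that $\operatorname{int}(A)\ne\emptyset$. Then there is $u^*\in\mathfrak L(X|A)$ such that every minimizing sequence of $\mathscr P_A(f)$ is a minimizing sequence of $\mathscr P_A(u^*)$.*

*Proof.* Move the origin to a point where $f<\inf_A f$. After adding a constant to $f$ and multiplying by a positive number, we may assume that

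$$f(0)=0\quad\text{and}\quad\inf_A f=1.$$

The nonempty convex sets $D:=\{x\in X:f(x)<1\}$ and $A$ are disjoint, and one of them has an interior point. By Lemma 2.1, changing signs if necessary, there are $u^*\ne0$ and $\gamma\in\mathbb R$ with $u^*\le\gamma$ on $D$ and $u^*\ge\gamma$ on $A$. In particular, $u^*\in\mathfrak L(X|A)$.

If $a\in A$ and $f(a)<s<+\infty$, then $s>1$, and convexity gives $f(a/s)\le f(a)/s<1$. Hence $\langle u^*,a\rangle\le\gamma s$. Letting $s\downarrow f(a)$, we get

$$\gamma\le\langle u^*,a\rangle\le\gamma f(a)\quad\text{for all }a\in A\text{ with }f(a)<+\infty. \tag{3.2}$$

So if $a_n\in A$ and $f(a_n)\to1$, then $\langle u^*,a_n\rangle$ tends to $\gamma$, which is a lower bound of $u^*$ on $A$. □

This gives part (b) of Theorem 1.1, in the form stated in [5, Theorem 3.4].

**Theorem 3.3.** *For a closed convex set $A$ in $X$, the following are equivalent:*

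*(i) $A$ is $*$-continuous.*

*(ii) $\mathscr P_A(u^*)$ is weakly well-posed for all $u^*\in\mathfrak L(X|A)$.*

*(iii) $\mathscr P_A(f)$ is weakly well-posed for all $f\in\mathfrak C(X|A)$.*

*Proof.* The equivalence (i)$\Leftrightarrow$(ii) is the change of sign noted in Definition 2.1. Proposition 3.1 gives (ii)$\Rightarrow$(iii). A nonzero linear functional has infimum $-\infty$ on $X$, so $\mathfrak L(X|A)\subset\mathfrak C(X|A)$, and hence (iii)$\Rightarrow$(ii). □

Theorem 1.1 is now proved. The same proposition also yields the two further optimization theorems of [5]. The first corollary contains [5, Theorem 3.5].

**Corollary 3.1.** *Let $A$ be a $*$-continuous closed convex set in $X$ with $\operatorname{int}(A)\ne\emptyset$. Then $\mathscr P_A(f)$ is weakly well-posed for every convex $f:X\to\mathbb R\cup\{+\infty\}$ with $\inf_X f<\inf_A f<+\infty$.*

*Proof.* Combine Proposition 3.1 with Definition 2.1(i). □

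**Corollary 3.2.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be a function whose epigraph $E$ is a $*$-continuous closed convex set with nonempty interior in $X\times\mathbb R$. Then $\mathscr P_A(f)$ is weakly well-posed for every convex set $A\subset X$ such that $\inf_A f$ is finite.*

*Proof.* Define $g(x,r):=r$ if $x\in A$, and $g(x,r):=+\infty$ otherwise. Then $g$ is convex, and

$$-\infty=\inf_{X\times\mathbb R}g<\inf_E g=\inf_A f<+\infty.$$

If $\{a_n\}$ is minimizing for $\mathscr P_A(f)$, then, after discarding finitely many terms, $\{(a_n,f(a_n))\}$ is minimizing for $\mathscr P_E(g)$. By Corollary 3.1 it has a weakly convergent subsequence, and therefore so does $\{a_n\}$. □

Corollary 3.2 contains [5, Theorem 3.6]. There $X$ is a Banach space and $f$ is proper, lower semicontinuous and convex, with $A\cap\operatorname{int}(\operatorname{dom}(f))\ne\emptyset$ and $\inf_A f>-\infty$. Thus $\inf_A f$ is finite. Such a function is continuous on the interior of its domain (see [7]), so its epigraph has nonempty interior.

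## REFERENCES

[1] D. Gale, V. Klee, Continuous convex sets, Math. Scand. 7 (1959), 379-391.

[2] E. Ernst, M. Théra, C. Zălinescu, Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation, J. Funct. Anal. 223 (2005), 179-203.

[3] X.Y. Zheng, Attainable separation property and asymptotic hyperplane for a closed convex set in a normed space, J. Math. Anal. Appl. 489 (2020), 1-18.

[4] X.Y. Zheng, Well-posed solvability of convex optimization problems on a differentiable or continuous closed convex set, SIAM J. Optim. 30 (2020), 490-512. (Proposition 4.3 is cited here as it is used in [5].)

[5] X.Y. Zheng, Solvability of convex optimization problems on a $*$-continuous closed convex set, J. Appl. Numer. Optim. 4 (2022), 119-128.

[6] W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, New York, 1991.

[7] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, Lecture Notes in Mathematics 1364, Springer-Verlag, Berlin, 1989.
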